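# Euclidean or Nothing: The Only Geometry in Which Sharpness-Aware Minimization Always Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the norms for which Sharpness-Aware Minimization (SAM) with a fixed radius minimizes smooth convex losses. SAM uses one norm for its ascent step and another for its descent step. When both are Euclidean, it is known to converge for any radius. We prove that in dimension $d\ge3$ this is the only such case, up to scaling and a linear change of variables. For every other pair of norms there is a logistic regression problem whose minimizers *repel* the iterates: from every non-optimal initialization, and for arbitrarily small step sizes, the excess loss stays bounded away from zero. This covers $\ell_p$-SAM for all $p\neq2$, layerwise and preconditioned perturbations, and SAM on top of sign or spectral descent. For gradient steps on strongly convex losses, we also locate the condition number at which failure begins. It is exactly $(\sqrt d+1)/(\sqrt d-1)$ for $\ell_\infty$-SAM. For $1<p<\infty$ with $p\ne2$, it is at least $3+2\sqrt2$ and tends to this value as $d\to\infty$.

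## 1 Introduction

SAM (Foret et al., 2021) moves the parameters uphill to the boundary of a ball of radius $\rho$, evaluates the gradient there, and uses that gradient to descend. It was defined for every $\ell_p$ ball. Later work reshapes the ball by coordinate, by layer or by curvature (Kwon et al., 2021; Kim et al., 2022; Haas et al., 2024; Huang et al., 2026). In practice, $\rho$ is held fixed.

For the Euclidean ball, a fixed radius does not prevent convergence. Full-batch SAM still minimizes smooth strongly convex losses as the step size decreases (Dai et al., 2023; Si & Yun, 2023; Khanh et al., 2024). The available guarantees for other perturbations either send $\rho$ to zero or leave an error that depends on $\rho$. To our knowledge, it has been open whether this restriction is necessary, and which geometries share the Euclidean guarantee.

Quadratic losses suggest that all of them do, since SAM with gradient steps minimizes every strongly convex quadratic for every ball (Theorem 4.1). However, this conclusion fails already for logistic regression. Near a minimizer, the direction of the ascent step depends on the local curvature, while the gradient it returns depends on the curvature at distance $\rho$. We show that in every non-Euclidean geometry these two curvatures can combine to push the iterates outward.

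### 1.1 Summary of Our Contributions

All results concern the discrete-time, full-batch algorithm.

- **General norms.** For $d\ge3$, SAM converges on all logistic regression problems that have a minimizer if and only if its two norms are multiples of one inner-product norm (Corollary 3.3). Using the same non-Euclidean norm for both steps is not enough.
- **Gradient steps, smooth perturbations.** If the perturbation depends continuously on the gradient direction, SAM converges whenever the condition number is at most $3+2\sqrt2$ (Theorem 4.1). This constant is sharp for each $p\in(1,\infty)\setminus\{2\}$ as the dimension grows (Corollary 4.4).
- **Gradient steps, $\ell_\infty$-type perturbations.** The critical condition number is exactly $(\sqrt k+1)/(\sqrt k-1)$ for $\ell_\infty$, layerwise and spectral perturbations with $k$ coordinates, layers or singular values (Theorem 4.5).

### 1.2 Related Work

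**Convergence of SAM.** Andriushchenko & Flammarion (2022) analyze SAM without normalization. Dai et al. (2023), Si & Yun (2023) and Khanh et al. (2024) treat normalized Euclidean SAM with a fixed radius; see also Oikonomou & Loizou (2025) and Adly & Le (2026). Analyses of variants typically assume a vanishing radius (Mi et al., 2022; Zhuang et al., 2022; Rossi et al., 2026). Khanh et al. allow arbitrary perturbation directions, and point out that this part of their theory does not cover a constant radius.

**Failures of SAM.** Si & Yun (2023) give counterexamples that rely on noise, nonconvexity or nonsmoothness. Bartlett et al. (2023) show that SAM oscillates on quadratics, with an amplitude that vanishes with the step size. Our examples are deterministic, smooth and convex, and their error persists as the step size vanishes.

**Geometry of Normed Spaces.** We use the Blaschke–Kakutani characterization of ellipsoids (Kakutani, 1939; Amir, 1986). Lemma A.1 is a two-norm form of the classical theorem that Birkhoff orthogonality is symmetric, in dimension at least three, only in inner-product spaces (James, 1947; Martini & Swanepoel, 2006). That a product of three positive definite matrices can have negative eigenvalues is also classical (Ballantine, 1968).

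## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\angle(a,b)$ for the Euclidean angle, and $f^*=\min f$. A norm is *ellipsoidal* if it comes from an inner product.

**Losses.** A *logistic regression loss* is $f(x)=\frac1n\sum_{i=1}^n\log(1+e^{-y_i\langle \xi_i,x\rangle})$, with $\xi_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. The class $\mathcal F_\kappa$ consists of the $1$-strongly convex functions with $\kappa$-Lipschitz gradient.

**Optimization Algorithms.** Fix an ascent norm $\|\cdot\|_\uparrow$ and a descent norm $\|\cdot\|_\downarrow$, with dual norms $\phi$ and $\psi$. The subdifferential $\partial\phi(g)$ is the set of maximizers of $\langle g,u\rangle$ over $\|u\|_\uparrow\le1$, and likewise for $\psi$. **SAM** is the iteration
$$
\begin{aligned}
g_t&=\nabla f(x_t), & u_t&\in\partial\phi(g_t),\\
h_t&=\nabla f(x_t+\rho u_t), & v_t&\in\partial\psi(h_t),\qquad x_{t+1}=x_t-\eta_t\,\psi(h_t)\,v_t .
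\end{aligned}\tag{1}
$$
Ties are broken arbitrarily, except that $u_t=0$ when $g_t=0$. We put $R=\max\{|u|:\|u\|_\uparrow\le1\}$.

An $\ell_2$ descent norm gives $x_{t+1}=x_t-\eta_th_t$, which we call **gradient steps**. The $\ell_\infty$ descent norm gives sign descent. The spectral norm gives spectral descent, the momentum-free form of Muon. The pair of norms is **Euclidean** if both are multiples of one ellipsoidal norm.

**Convergence.** A step-size schedule is *standard* if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. SAM **converges on $f$** if $f(x_t)\to f^*$ for every initialization, tie-breaking rule and standard schedule.

## 3 SAM with General Norms: Repelling Minimizers

### 3.1 Euclidean Pairs

The Euclidean case is known; see Khanh et al. (2024, Theorem 3.2). Appendix B.1 gives a short proof of the form we need.

**Proposition 3.1.** *For a Euclidean pair and any $\rho>0$, SAM converges on every logistic regression loss that attains its minimum.*

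### 3.2 All Other Pairs

**Theorem 3.2.** *Suppose the pair is not Euclidean. Let $d\ge3$, or let $d=2$ with one of the two norms ellipsoidal. There is $c>0$, depending only on the norms, such that for every $\rho>0$ some logistic regression loss $f$ attains its minimum and has the following properties under any tie-breaking.*

1. *For arbitrary positive step sizes, even adaptive ones, $f(x_t)\to f^*$ only if some iterate is exactly a minimizer.*
2. *If $x_0$ is not a minimizer, $\eta_t\le c\rho^2$ and $\sum\eta_t=\infty$, then*
$$\liminf_{t\to\infty}\,\big(f(x_t)-f^*\big)\ge c,\qquad \liminf_{t\to\infty}\,\operatorname{dist}(x_t,\arg\min f)\ge c\rho .$$
3. *If moreover $\phi$ is differentiable away from $0$, the sequence in part 2 has no limit.*

The proof is in Appendix B.2. Part 3 applies to $\ell_p$ perturbations with $1<p<\infty$. In those cases the iterates do not converge to a minimizer of the worst-case loss $\max_{\|u\|_\uparrow\le1}f(x+\rho u)$ either.

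**Corollary 3.3.** *Let $d\ge3$ and $\rho>0$. SAM converges on every logistic regression loss that attains its minimum if and only if the pair of norms is Euclidean.*

### 3.3 Understanding the Repulsion

Convexity gives $\langle u_t,h_t\rangle>0$ whenever $g_t\ne0$. A first-order decrease of the loss requires a different inequality, $\langle v_t,g_t\rangle>0$. Call $(g,h)$ a **conflict** if $\phi$ is differentiable at $g$, $\psi$ is differentiable at $h$, and
$$\langle\nabla\phi(g),h\rangle>0>\langle\nabla\psi(h),g\rangle .$$
Every pair of norms in Theorem 3.2 has a conflict (Lemma A.1).

Given a conflict, choose positive definite matrices $A$ and $B$ such that $A$ sends $-\nabla\psi(h)$ to $g$ and $B$ sends $\nabla\phi(g)$ to $h$. Consider a loss with curvature proportional to $A$ near its minimizer, and to $B$ at distance of order $\rho$. A small displacement along $-\nabla\psi(h)$ produces a gradient along $g$. The ascent step then returns a gradient along $h$, and the descent step enlarges the displacement.

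This gives one escaping ray. In a plane, all the maps involved preserve cyclic order, and we use this to turn one escaping ray into repulsion in every direction (Lemma A.4). A few large-norm examples with conflicting labels supply $A$, and many small-norm examples supply $B$.

**Illustrative Example.** Take gradient steps and $\phi(g)=\sqrt{g^\top Mg}$. Near the minimizer $0$, the update direction is approximately $-BMAx$. Let
$$A=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad B=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.$$
For $M=I$, the eigenvalues of $BMA$ are $9\pm4\sqrt5>0$. For $M=\operatorname{diag}(1,9)$, both equal $-3$.

**Remark 3.4 (Role of Normalization).** Suppose the perturbation is the unnormalized $\rho\phi(g)u$, and $f$ is $C^2$ with Hessian $H\succ0$ at its minimizer $0$. Then $\langle x,h\rangle=x^\top Hx+\rho\phi(g)^2+o(|x|^2)$. Gradient steps therefore point inward near $0$ for every ascent norm.

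**Remark 3.5 (Variants).** Theorem 3.2 also holds without the factor $\psi(h_t)$ in (1), with $\eta_t\le c\rho$ in part 2. For gradient steps, the bounds in part 2 persist under heavy-ball momentum and a sufficiently small constant step size. Appendix B.3 proves both claims.

## 4 SAM with Gradient Steps: Critical Condition Numbers

We now fix gradient steps and $d\ge2$, and ask how ill-conditioned a strongly convex counterexample must be. Define
$$\kappa^*=\sup\{\kappa\ge1:\text{SAM converges on every }f\in\mathcal F_\kappa\}.$$
The substitution $f\mapsto\rho^2f(\cdot/\rho)$ shows that $\kappa^*$ does not depend on $\rho$. Let $\theta\in[0,\pi/2)$ be the largest angle $\angle(g,u)$ with $g\ne0$ and $u\in\partial\phi(g)$.

### 4.1 Well-Conditioned and Quadratic Losses

**Theorem 4.1.** *For any $\rho>0$, SAM with gradient steps converges on $f\in\mathcal F_\kappa$ in each of the following cases.*

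- *(a) $\kappa\le\cot^2(\theta/2)$, where $\cot 0=\infty$.*
- *(b) $\phi$ is differentiable away from $0$, and $\kappa\le3+2\sqrt2$.*
- *(c) $f$ is quadratic.*

Appendix C.1 gives the proof, with one Lyapunov function for each case.

**Remark 4.2 (A Safeguard).** Replace $h_t$ by its Euclidean projection onto the half-space $\{h:\langle g_t,h\rangle\ge|g_t|^2\}$. This does not increase $|h_t-g_t|$, so the proof of (a) applies to every norm and every $\kappa$. No additional gradient is needed.

### 4.2 $\ell_p$ and Ellipsoidal Perturbations

Call a plane $E$ *invariant* if $\partial\phi(g)\cap E\neq\varnothing$ for all $g\in E$.

**Theorem 4.3.** *Let $\rho>0$, and let $\phi$ be differentiable at $g_0$ with $\vartheta=\angle(g_0,\nabla\phi(g_0))>0$. There are $\kappa<\infty$, a $C^\infty$ function $f\in\mathcal F_\kappa$, a nonempty open set of initializations and $\bar\eta>0$ such that $\inf_tf(x_t)>f^*$ for every schedule with $\eta_t\le\bar\eta$. If $\operatorname{span}\{g_0,\nabla\phi(g_0)\}$ is invariant, any $\kappa>\cot^2(\vartheta/4)$ can be used.*

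The proof is in Appendix C.2. It also gives a planar counterexample for the parameter-dependent perturbation of ASAM (Kwon et al., 2021). Since $\cot^2(\pi/8)=3+2\sqrt2$, the bound meets Theorem 4.1(b) as $\vartheta\to\pi/2$.

**Corollary 4.4.**

1. *$\kappa^*=\infty$ if and only if the ascent norm is a multiple of $\ell_2$.*
2. *For $\ell_p$ perturbations with $p\in(1,\infty)\setminus\{2\}$, we have $\kappa^*\ge3+2\sqrt2$ and $\lim_{d\to\infty}\kappa^*=3+2\sqrt2$.*
3. *If $\phi(g)=\sqrt{g^\top Mg}$ and $M$ has condition number $\chi>1$, then $\kappa_0\le\kappa^*\le4.4\,\kappa_0$, where*
$$\kappa_0=\max\Big\{3+2\sqrt2,\ \Big(\tfrac{\sqrt\chi+1}{\sqrt\chi-1}\Big)^2\Big\}.$$

### 4.3 $\ell_\infty$, Layerwise and Spectral Perturbations

When the perturbation is a discontinuous function of the gradient, failure can begin much earlier.

**Theorem 4.5.** *Let $k\ge2$. Let the ascent norm be the $\ell_\infty$ norm on $\mathbb R^k$, the maximum of the Euclidean norms of $k$ blocks, or the spectral norm on $k\times n$ matrices with $n\ge k$. Then SAM with gradient steps converges on all of $\mathcal F_\kappa$ if and only if*
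$$\kappa\le\frac{\sqrt k+1}{\sqrt k-1}.$$
*For $\ell_\infty$ and any larger $\kappa$, there are $f\in\mathcal F_\kappa$, a nonempty open set and $\bar\eta>0$ with the following property. For each standard schedule with $\eta_t\le\bar\eta$ and almost every initialization in that set, $x_t$ converges to a point whose distance from the minimizer is*
$$s_\infty=\rho\Big(\frac{\kappa-1}{2\sqrt\kappa}\sqrt{k-1}-1\Big).$$

See Appendix C.4 for the proof. Here $k-1$ coordinates oscillate around zero, so their perturbations keep full size. Together they outweigh the restoring force on the remaining coordinate.

## 5 Conclusion

In dimension at least three, the fixed-radius convergence guarantee of SAM characterizes Euclidean geometry. Every other pair of norms admits a convex loss with repelling minimizers, and with gradient steps the failure can start at small condition numbers.

These are worst-case results. The examples depend on $\rho$. In Theorem 3.2, the features span a plane and the constant $c$ is not explicit. We leave open the exact value of $\kappa^*$ for $\ell_p$ in a fixed dimension, the classification of planar pairs with no ellipsoidal member, and history-dependent preconditioners such as Adam's.

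## A Core Lemmas for Repelling Minimizers

We use three standard facts about a norm $\phi$. It is differentiable almost everywhere. Its subdifferential is bounded and has a closed graph. Every $u\in\partial\phi(g)$ satisfies $\langle u,g\rangle=\phi(g)$ and $|\langle u,g'\rangle|\le\phi(g')$ for all $g'$.

### A.1 Existence of a Conflict

The Blaschke–Kakutani theorem (Kakutani, 1939; Amir, 1986) states the following. *If every two-dimensional subspace of a three-dimensional real normed space is the range of a linear projection of norm one, then the norm is ellipsoidal.*

**Lemma A.1.** *Let $d\ge3$, or let $d=2$ with one norm ellipsoidal. If there is no conflict, the pair is Euclidean.*

*Proof.* Gradients of norms are odd. The absence of conflicts therefore gives
$$\langle\nabla\phi(g),h\rangle\,\langle\nabla\psi(h),g\rangle\ge0\tag{2}$$
wherever both gradients exist. This condition is symmetric in $\phi$ and $\psi$.

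Fix a differentiability point $h$ of $\psi$, and let $v=\nabla\psi(h)$. For $b\perp v$ we have $\langle v,b+sh\rangle=s\psi(h)$. By (2) and Fubini's theorem, for almost every such $b$ the function $s\mapsto\phi(b+sh)$ is nonincreasing for $s<0$ and nondecreasing for $s>0$. By continuity, $\phi(b+sh)\ge\phi(b)$ for all $b\perp v$ and all $s$. Thus
$$T_h=I-hv^\top/\psi(h)$$
is a projection of $\phi$-norm one with kernel $\mathbb Rh$. Taking limits gives such a projection for every $h\neq0$.

Let $d\ge3$, and let $S$ be any three-dimensional subspace, normed by $\phi$. For $h\in S$, the map $T_h$ preserves $S$. Its adjoint is a norm-one projection of $S^*$ onto the annihilator of $h$. Every plane in $S^*$ is such an annihilator, so $S^*$, and hence $S$, is an inner-product space. Thus $\phi$ satisfies the parallelogram law and is ellipsoidal. If $d=2$, we may assume that $\phi$ is ellipsoidal by the symmetry of (2).

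A norm-one projection in an inner-product space is orthogonal. Hence $\nabla\psi(h)$ is parallel to $\nabla\phi(h)$ for almost every $h$. Pairing both with $h$ gives $\nabla\psi/\psi=\nabla\phi/\phi$. The locally Lipschitz function $\log(\psi/\phi)$ is therefore constant on $\mathbb R^d\setminus\{0\}$. ∎

### A.2 Two Planar Facts

**Lemma A.2.** *If $\angle(a,b)=\gamma<\pi/2$, there is a symmetric matrix with spectrum in $[1-\sin\gamma,1+\sin\gamma]$ that maps $a$ to a positive multiple of $b$.*

*Proof.* Take $|a|=|b|=1$. Since $|(\cos\gamma)b-a|=\sin\gamma$, some reflection $S$ satisfies $(\sin\gamma)Sa=(\cos\gamma)b-a$. Use $I+(\sin\gamma)S$. ∎

For a basis $(a_0,a_1)$ of a plane and $\sigma\in\{\pm1\}^2$, let $Q_\sigma(a_0,a_1)$ be the closed cone generated by $\sigma_0a_0$ and $\sigma_1a_1$.

**Lemma A.3.** *Let $\omega$ be a norm on a plane. Let $(a_0,a_1)$ and $(b_0,b_1)$ be bases with $b_i\in\partial\omega(a_i)$. Let $a\ne0$ and $b\in\partial\omega(a)$.*

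1. *The two bases have the same orientation.*
2. *Some $\sigma$ satisfies both $a\in Q_\sigma(a_0,a_1)$ and $b\in Q_\sigma(b_0,b_1)$.*
3. *If $\omega$ is differentiable at $a_0$ and $a_1$, then $a\in Q_\sigma(a_0,a_1)$ implies $b\in Q_\sigma(b_0,b_1)$ for every $\sigma$.*

*Proof.* For any $b'\in\partial\omega(a')$,
$$\det(a,a')\det(b,b')=\omega(a)\omega(a')-\langle a,b'\rangle\langle a',b\rangle\ge0 .$$
Applied to the two bases, this gives part 1. Applied with $(a',b')=(a_i,b_i)$, it shows that corresponding coordinates of $a$ and $b$, in their respective bases, have nonnegative product. This proves part 2, and also part 3 when both coordinates of $a$ are nonzero. In the remaining case $a=sa_i$, and differentiability gives $b=\operatorname{sign}(s)b_i$. ∎

### A.3 From One Ray to All Directions

Fix a conflict $(g_0,h_0)$. These vectors are not parallel, since otherwise the two inner products in the definition would have the same sign. Let $E$ be their span and $\Pi$ the orthogonal projection onto $E$. Let $\phi_E$ and $\psi_E$ be the restrictions of $\phi$ and $\psi$ to $E$. For $g\in E$ we have $\Pi\,\partial\phi(g)\subseteq\partial\phi_E(g)$, and likewise for $\psi$.

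Put $\bar u_0=\nabla\phi_E(g_0)$ and $\bar v_0=\nabla\psi_E(h_0)$. By Lemma A.2, there are positive definite maps $A$ and $B$ on $E$ such that
$$B\bar u_0\in\mathbb R_{>0}\,h_0,\qquad -A\bar v_0\in\mathbb R_{>0}\,g_0 .\tag{3}$$

**Lemma A.4.** *For any positive definite $A,B$ satisfying (3), there are a norm $V$ on $E$ and constants $\tau,c_0>0$ with the following property. Suppose that $g,h\in E$, $g\neq0$, and*
$$u\in\partial\phi_E(g),\qquad |h-Bu|\le\tau,\qquad v\in\partial\psi_E(h),\qquad\|\tilde A-A\|\le\tau,$$
*where $\tilde A$ is a linear map on $E$. Then $|h|\ge c_0$, and*
$$V(g-s\tilde Av)\ge V(g)+c_0s\qquad\text{for all }s\ge0 .$$
*For gradient steps, the same holds for $u\in\Pi\,\partial\phi(g+e)$ with any $e\in\mathbb R^d$ satisfying $|e|\le\tau|g|$.*

*Proof.* **Step 1: Four bases.** Choose a differentiability point $h_1$ of $\psi_E$ whose gradient $\bar v_1$ is not parallel to $\bar v_0$. One exists, because otherwise $\psi_E$ would vanish on the line orthogonal to $\bar v_0$.

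Let $\bar u_1$ be the positive multiple of $B^{-1}h_1$ on the boundary of the convex body $\partial\phi_E(0)$. Let $g_1$ be an outer normal there, so that $\bar u_1\in\partial\phi_E(g_1)$. Since $h_1\nparallel h_0$, we have $\bar u_1\nparallel\bar u_0$. Since $\partial\phi_E(\pm g_0)=\{\pm\bar u_0\}$, we also have $g_1\nparallel g_0$.

For gradient steps, choose in the opposite order. First take a differentiability point $g_1$ of $\phi_E$ with gradient $\bar u_1\nparallel\bar u_0$. Then set $h_1=B\bar u_1$ and $\bar v_1=h_1/|h_1|$.

**Step 2: The norm.** Let $q_i=-A\bar v_i$. Both $B$ and $-A$ have positive determinant on the plane. By Lemma A.3(1), applied twice, $(q_0,q_1)$ has the orientation of $(g_0,g_1)$. Since $q_0$ is a positive multiple of $g_0$, we can write $q_1=\alpha g_0+\beta g_1$ with $\beta>0$. Choose $\lambda>0$ with $\lambda|\alpha|<\beta$, and define
$$\ell_\sigma(s_0g_0+s_1g_1)=\lambda\sigma_0s_0+\sigma_1s_1,\qquad V=\max_\sigma\ell_\sigma .$$
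Then $V$ is a norm, and $V=\ell_\sigma$ on $Q_\sigma(g_0,g_1)$. Moreover, $\ell_\sigma(\sigma_0q_0)>0$ and $\ell_\sigma(\sigma_1q_1)\ge\beta-\lambda|\alpha|>0$. Hence $\ell_\sigma>0$ on $Q_\sigma(q_0,q_1)\setminus\{0\}$.

**Step 3: The unperturbed inequality.** If $0\ne u\in Q_\sigma(\bar u_0,\bar u_1)$, then $Bu\in Q_\sigma(h_0,h_1)$. By Lemma A.3(3), every $v\in\partial\psi_E(Bu)$ lies in $Q_\sigma(\bar v_0,\bar v_1)\setminus\{0\}$. Therefore
$$\ell_\sigma(-Av)>0.\tag{4}$$

**Step 4: Compactness.** Given $g$ and $u$, choose $\sigma$ by Lemma A.3(2). For gradient steps, choose any $\sigma$ with $g\in Q_\sigma(g_0,g_1)$. We claim that $|h|\ge c_0$ and $\ell_\sigma(-\tilde Av)\ge c_0$ once $\tau$ and $c_0$ are small.

Otherwise, take a violation for each $\tau=c_0=1/j$, normalized so that $|g|=1$. Along a subsequence, $\sigma$ is constant and all the vectors converge. The limits satisfy $u\in\partial\phi_E(g)$, $h=Bu\ne0$ and $v\in\partial\psi_E(h)$. They also satisfy $u\in Q_\sigma(\bar u_0,\bar u_1)$. In general this holds because the cone is closed, and for gradient steps it follows from Lemma A.3(3). As $h\neq0$, the violations force $\ell_\sigma(-Av)\le0$, contradicting (4).

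Finally, $V(g-s\tilde Av)\ge\ell_\sigma(g-s\tilde Av)\ge V(g)+c_0s$. ∎

## B SAM with General Norms: Proofs for Section 3

### B.1 Proof of Proposition 3.1

A linear change of variables, together with a rescaling of $\rho$ and $\eta_t$, makes both norms $\ell_2$. The loss remains a logistic regression loss. Monotonicity of $\nabla f$ gives $\langle h_t-g_t,g_t\rangle\ge0$. The gradient is bounded and Lipschitz, so
$$f(x_{t+1})\le f(x_t)-\eta_t|g_t|^2+C\eta_t^2 .$$
Thus $f(x_t)$ converges and $\liminf|g_t|=0$.

The iterates stay in a translate of the span of the features. There $f$ is strictly convex and attains its minimum, so it is coercive. A subsequence of the iterates therefore converges to a minimizer. ∎

### B.2 Proof of Theorem 3.2

It suffices to treat $\rho=1$. Dividing the features by $\rho$ gives the same trajectories at radius $\rho$, with positions multiplied by $\rho$ and step sizes by $\rho^2$. Lemma A.1 provides a conflict. Take $E,\Pi,A,B,V,\tau$ from Appendix A.3. Below, $g_t$ and $h_t$ again denote the gradients in (1).

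**Step 1: The data.** Write $A=\sum_{i=1}^2a_ia_i^\top$ and $B=\sum_{i=1}^2b_ib_i^\top$ with $a_i,b_i\in E$. Set
$$F_A(x)=\sum_i\log\cosh\langle a_i,x\rangle,\qquad F_B(x)=\sum_i\log\cosh\langle b_i,x\rangle .$$
Fix an integer $N$. Include each feature vector $2N^2a_i$ once with each label, and each $2b_i/N$ exactly $N^5$ times with each label. Since $\log(1+e^{-2s})+\log(1+e^{2s})=2\log\cosh s+\log4$, the loss is an increasing affine function of
$$f(x)=N^{-3}F_A(N^2x)+N^2F_B(x/N).$$
This only rescales the step sizes, so we work with $f$. It depends on $x$ only through $z=\Pi x$, and it is minimized exactly when $z=0$.

**Step 2: Two curvatures.** Choose $r>0$ such that $\|\nabla^2F_A(z)-A\|\le\tau/2$ for $|z|\le r$. Let $U=\{z\in E:|z|\le r/N^2\}$. On $E$,
$$\tfrac1N\nabla^2f(z)=\nabla^2F_A(N^2z)+\tfrac1N\nabla^2F_B(z/N),\qquad \nabla f(y)=\tfrac1N\nabla F_A(N^2y)+N\nabla F_B(y/N).$$
Both $\nabla^2F_B$ and $\nabla F_A$ are bounded, and $N\nabla F_B(y/N)\to By$ uniformly on bounded sets. We can therefore fix $N$ so that
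$$\|\tfrac1N\nabla^2f(z)-A\|\le\tau,\qquad|\nabla f(z+u)-Bu|\le\tau\tag{5}$$
for all $z\in U$ and all $u\in E$ with $|u|\le R$.

**Step 3: Repulsion.** The vectors $g_t$ and $h_t$ lie in $E$, and
$$h_t=\nabla f(z_t+\Pi u_t),\qquad z_{t+1}=z_t-\eta_t\psi(h_t)\Pi v_t .$$
Suppose $z_t\ne0$ and $z_t,z_{t+1}\in U$. Let $N\tilde A$ be the average Hessian along the segment between them. Then $g_{t+1}=g_t-N\eta_t\psi(h_t)\tilde A\,\Pi v_t$. By (5) and Lemma A.4, there is a constant $c_1>0$ such that
$$V(g_{t+1})\ge V(g_t)+c_1\eta_t .\tag{6}$$

**Step 4: Part 1.** If $f(x_t)\to f^*$, then $z_t\to0$ and $g_t\to0$. If no $z_t$ equals $0$, then (6) makes $V(g_t)$ eventually increasing and positive. This is a contradiction.

**Step 5: Part 2.** Convexity and uniqueness of the minimizer in $E$ give $\nu>0$ such that $V(\nabla f(z))\le\nu$ implies $z\in\frac12U$. The gradient is bounded and Lipschitz. Hence, for small step sizes, a step from $\frac12U$ stays in $U$, and every step changes $V(g_t)$ by at most $\nu/2$.

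When $0<V(g_t)\le\nu$, inequality (6) applies. When $V(g_t)>\nu$, the next value exceeds $\nu/2$. Since $\sum\eta_t=\infty$, we get $V(g_t)\ge\nu/2$ for all large $t$. If $L$ is the Lipschitz constant of $\nabla f$, then $f(x_t)-f^*\ge|g_t|^2/(2L)$ and $|z_t|\ge|g_t|/L$. Part 2 follows.

**Step 6: Part 3.** Suppose $x_t\to\bar x$. By part 2, $\bar g=\nabla f(\bar x)\ne0$. Hence $u_t\to\bar u=\nabla\phi(\bar g)$ and $h_t\to\bar h=\nabla f(\bar x+\bar u)$. Monotonicity gives $\langle\bar h,\bar u\rangle\ge\phi(\bar g)>0$, so $\bar h\ne0$. But then
$$\langle\bar h,x_{t+1}-x_t\rangle=-\eta_t\big(\psi(\bar h)^2+o(1)\big)$$
has a divergent sum, a contradiction. ∎

### B.3 Proof of Remark 3.5

The proof above uses the factor $\psi(h_t)$ only through upper and positive lower bounds. It therefore applies when this factor is replaced by $1$. Step sizes then scale by $\rho$ rather than $\rho^2$.

For heavy-ball momentum with $\beta\in[0,1)$, let $m_{-1}=0$, $m_t=\beta m_{t-1}+(1-\beta)h_t$ and $x_{t+1}=x_t-\eta m_t$. The usual auxiliary sequence $\tilde x_t=x_t-\frac{\eta\beta}{1-\beta}m_{t-1}$ satisfies $\tilde x_{t+1}=\tilde x_t-\eta h_t$ and $|\tilde x_t-x_t|=O(\eta)$.

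Apply the last assertion of Lemma A.4 with $g=\nabla f(\tilde x_t)$ and $e=g_t-g$. For small $\eta$, depending on $x_0$, we have $|e|\le\tau|g|$ whenever $V(g)\ge\min\{V(\nabla f(x_0)),\nu/2\}$. Step 5 then applies to $\tilde x_t$, and its conclusion transfers to $x_t$. ∎

## C SAM with Gradient Steps: Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let the minimizer be $0$. For any $x$ and $y$, there is a symmetric matrix $H$ with spectrum in $[1,\kappa]$ such that $\nabla f(y)-\nabla f(x)=H(y-x)$. To see this, average the Hessian of a mollification along the segment and take a limit. Put $m=(\kappa+1)/2$ and $r=(\kappa-1)/2$, so that $\|H-mI\|\le r$.

Dropping the time index, write $h=g+\rho Hu$. For $\eta\le1/\kappa$,
$$|x^+|\le(1-\eta)|x|+\eta\kappa\rho R .$$
Thus the iterates are bounded and the step lengths tend to $0$.

It suffices to find a continuous $W\ge0$ that vanishes only at $0$ and has the following property. On each compact set avoiding $0$, we have $W(x^+)\le W(x)-c\eta$ for some $c>0$ and all small $\eta$. Indeed, for any $\epsilon>0$, the iterates then visit $\{W<\epsilon\}$ at arbitrarily late times and eventually remain in $\{W\le2\epsilon\}$.

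**Case (a).** The hypothesis is equivalent to $m\cos\theta\ge r$. Therefore $\langle g,Hu\rangle\ge(m\cos\theta-r)|g||u|\ge0$, and $\langle g,h\rangle\ge|g|^2$. Take $W=f-f^*$.

**Case (b).** Take $W=f-f^*+\rho\,\phi(\nabla f)$, the gradient-penalized loss associated with SAM (Zhao et al., 2022). Write $g^+-g=-\eta H'h$, where $H'$ is another matrix as above. A differentiable convex function is continuously differentiable. Hence
$$W(x^+)-W(x)=-\eta\,\langle g+\rho H'u,\ g+\rho Hu\rangle+o(\eta),$$
uniformly on compact sets avoiding $0$.

The two vectors have the form $a+e'$ and $a+e$, where $a=g+m\rho u$ and $|e|,|e'|\le r\rho|u|$. Since $\langle g,u\rangle\ge0$,
$$
\begin{aligned}
\langle a+e',a+e\rangle&=\tfrac12|a+e+e'|^2+\tfrac12\big(|a|^2-|e|^2-|e'|^2\big)\\
&\ge\tfrac12|g|^2+\big(\tfrac12m^2-r^2\big)\rho^2|u|^2 .
\end{aligned}
$$
The last coefficient is nonnegative exactly when $\kappa\le3+2\sqrt2$.

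**Case (c).** Here $H$ is the constant Hessian, and $\langle x,h\rangle=x^\top Hx+\rho\phi(g)\ge|x|^2$. Take $W=|x|^2$. ∎

### C.2 Proof of Theorem 4.3

By scaling, take $\rho=1$.

**Step 1: The matrices.** Let $E=\operatorname{span}\{g_0,\nabla\phi(g_0)\}$, and let $h_0$ bisect the angle between $\nabla\phi(g_0)$ and $-g_0$. Each half of this angle equals $\pi/2-\vartheta/2$, so $(g_0,h_0)$ is a conflict. Lemma A.2 gives $A$ and $B$ satisfying (3), with condition numbers at most
$$\frac{1+\cos(\vartheta/2)}{1-\cos(\vartheta/2)}=\cot^2(\vartheta/4).$$
Fix any larger $\kappa$, and scale both matrices to have spectrum in $(1,\kappa)$. Take $V$ and $\tau$ from Lemma A.4.

**Step 2: The planar loss.** Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On $E$, define $F(0)=0$ and
$$F(z)=\tfrac12z^\top Bz+\tfrac12\,\zeta\big(\epsilon\log(r/|z|)\big)\,z^\top(A-B)z .$$
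The first and second derivatives of the cutoff are $O(\epsilon/|z|)$ and $O(\epsilon/|z|^2)$. Thus $\nabla^2F$ is within $O(\epsilon)$ of a convex combination of $A$ and $B$. For small $\epsilon$, its spectrum lies in $[1,\kappa]$.

We have $F(z)=\frac12z^\top Az$ on a centered disk $U$ of radius at most $r$, and $F(z)=\frac12z^\top Bz$ for $|z|\ge r$. In particular, $|\nabla F(y)-By|\le2\kappa r$ for all $y$. Taking $r\le\tau/(3\kappa)$ gives
$$|\nabla F(z+u)-Bu|\le\tau\qquad(z\in U,\ u\in E).\tag{7}$$

**Step 3: A barrier.** Write $x=z+w$ with $z\in E$ and $w\perp E$. Let $f(x)=F(z)+\frac\delta2|w|^2$, where $0<\delta\le1$. The updates are
$$z_{t+1}=z_t-\eta_t\nabla F(z_t+\Pi u_t),\qquad w_{t+1}=(1-\eta_t\delta)w_t-\eta_t\delta(I-\Pi)u_t .$$
Put $V_t=V(\nabla F(z_t))$. Choose $\nu>0$ such that $V_t\le\nu$ implies $z_t\in\frac12U$, and set $\epsilon_0=\tau\min\{|g|:V(g)=\nu/2\}$.

Suppose $\delta|w_t|\le\epsilon_0$ and $\bar\eta$ is small. If $V_t\in[\nu/2,\nu]$, then $z_{t+1}\in U$. By (7) and Lemma A.4 with $e=\delta w_t$, we get $V_{t+1}\ge V_t$. If $V_t>\nu$, smoothness gives $V_{t+1}\ge V_t-C\eta_t(V_t+1)\ge\nu/2$. So the inequality $V_t\ge\nu/2$ persists as long as $\delta|w_t|\le\epsilon_0$.

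**Step 4: The other coordinates.** Assume $\bar\eta\le1$. In general, take $\delta=\min\{1,\epsilon_0/R\}$. If $|w_0|<R$, then $|w_t|\le R$ for all $t$. The barrier therefore holds from the open set $\{V_0>\nu/2,\ |w_0|<R\}$, and $f/\delta\in\mathcal F_{\kappa/\delta}$.

If $E$ is invariant, take $\delta=1$, so that $f\in\mathcal F_\kappa$. Choose $u'\in E\cap\partial\phi(\nabla F(z_t))$. Monotonicity of $\partial\phi$ gives $\langle w_t,u_t\rangle=\langle w_t,u_t-u'\rangle\ge0$. Hence
$$|w_{t+1}|^2\le(1-\eta_t)|w_t|^2+\eta_t\bar\eta R^2 .$$
If $|w_0|<\epsilon_0$ and $\bar\eta R^2\le\epsilon_0^2$, the barrier again holds for all time. ∎

**ASAM.** Its perturbation is $\rho D_x^2g/|D_xg|$, where $D_x=\operatorname{diag}(|x_i|)$. Take $d=2$, $x^*=(1,3)$, $\phi(g)=\rho|D_{x^*}g|$ and $f(x)=F(x-x^*)$. As $x\to x^*$, the perturbation tends to $\nabla\phi(g)$ uniformly in $g\ne0$. For small $r$, we thus have $|h-B\nabla\phi(g)|\le\tau$ whenever $0\neq x-x^*\in U$. The perturbation always has length at most $\rho|x|$, so Step 3 applies unchanged.

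### C.3 Proof of Corollary 4.4

**Part 1.** For a multiple of $\ell_2$, we have $\theta=0$ and Theorem 4.1(a) applies. For any other norm, $\nabla\phi(g)$ is not almost everywhere parallel to $g$, by the last paragraph of the proof of Lemma A.1. Theorem 4.3 then applies.

**Part 2.** The lower bound is Theorem 4.1(b). For the upper bound, let $m=d-1\ge2$ and $\alpha=\frac12-\frac1p$. The plane of vectors whose last $m$ coordinates agree is invariant. Take $g_0=(1,m^{1/p-1},\dots,m^{1/p-1})$. In orthonormal coordinates on this plane, $g_0=(1,m^{-\alpha})$, and $\nabla\phi(g_0)$ is proportional to $(1,m^\alpha)$. Thus
$$\cos\vartheta=\frac{2}{m^\alpha+m^{-\alpha}}\to0,\qquad\cot^2(\vartheta/4)\to3+2\sqrt2 .$$

**Part 3.** Kantorovich's inequality gives $\cos\theta=2\sqrt\chi/(\chi+1)$. This angle is attained in the invariant plane spanned by two extreme eigenvectors of $M$. Theorem 4.1 gives $\kappa^*\ge\kappa_0$. Theorem 4.3 gives
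$$\sqrt{\kappa^*}\le\cot(\theta/4)=\cot(\theta/2)+\sqrt{1+\cot^2(\theta/2)}\le\sqrt{\kappa_0}+\sqrt{1+\kappa_0}\le\sqrt{4.4\,\kappa_0}.\qquad∎$$

### C.4 Proof of Theorem 4.5

For all three norms, $\phi(g)\ge|g|$ and $R\le\sqrt k$. Hence $\cos\theta\ge1/\sqrt k$, and Theorem 4.1(a) proves convergence up to the stated threshold. The threshold is exceeded exactly when $k(\kappa-1)^2>(\kappa+1)^2$, which is equivalent to $s_\infty>0$. Assume this from now on.

**Step 1: The loss for $\ell_\infty$.** Write $x=(s,w)\in\mathbb R\times\mathbb R^{k-1}$. Let $K=\{\sqrt\kappa|w|\le s\}$ and
$$f(x)=\tfrac12|x|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,K)^2 .$$
Since $K$ is a closed convex cone, $f\in\mathcal F_\kappa$ and its minimizer is $0$. For $s>0$, we have $\operatorname{dist}(x,K)=(\sqrt\kappa|w|-s)_+/\sqrt{\kappa+1}$. Put $\gamma=(\kappa-1)/(2\sqrt\kappa)$. Differentiation gives, for $s>0$,
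$$\partial_sf=a(x)\,(s-\gamma|w|),\qquad\nabla_wf=b(x)\,w,$$
with $a(x)\in[1,2]$ and $b(x)\in[1,\kappa]$.

**Step 2: An invariant region.** Let $\epsilon=s_\infty/(2\sqrt{\kappa(k-1)})$ and
$$\Omega=\{s\ge s_\infty/2,\ \|w\|_\infty\le\epsilon\}\subseteq K .$$
Take $\bar\eta=\min\{1/(2\kappa),\epsilon/(\kappa\rho)\}$. On $\Omega$ we have $\nabla f(x)=x$. If no $w_i$ vanishes, the perturbed point is $(s+\rho,\hat w)$ with $\hat w=w+\rho\operatorname{sign}(w)$. Therefore
$$|w_i^+|\le\max\{|w_i|-\eta\rho,\ \eta\kappa\rho\},\qquad s^+=(1-\eta a)s+\eta a\,(\gamma|\hat w|-\rho).$$
Since $\gamma|\hat w|-\rho\ge s_\infty$, the next iterate lies in $\Omega$.

For a standard schedule, the first inequality gives $w_t\to0$. Then $\gamma|\hat w_t|-\rho\to s_\infty$, and the second relation gives $s_t\to s_\infty$.

**Step 3: Ties.** For each sign vector $u$, the map $x\mapsto x-\eta_t\nabla f(x+\rho u)$ is bi-Lipschitz, because $\eta_t\kappa\le1/2$. Preimages of null sets under these maps are null, and there are only countably many finite compositions of them. Thus almost every trajectory starting in $\Omega$ never has a zero coordinate.

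**Step 4: The other two norms.** Embed $\mathbb R^k$ by taking one coordinate from each block, or the diagonal of the matrix. Extend $f$ by adding half the squared distance to this subspace. At a gradient in the subspace with no zero coordinate, the ascent direction is unique and equals the embedded sign vector. The trajectories above are therefore SAM trajectories for these norms too. ∎
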